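# How constant can a false alarm rate be? The sharp worst-case price of CFAR in regular models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accuracy a detector must give up to keep a constant false alarm rate (CFAR). Diskin, Beer, Okun and Wiesel relate the CFAR constrained Bayes detector to the generalized likelihood ratio test by imposing the constraint in the large sample limit. We impose it at the actual sample size $N$, up to a tolerance $\delta$. We allow randomized detectors and consider regular i.i.d. models with a scalar amplitude, a compact parameter set, fixed continuous positive priors, and $s\ge2$ derivatives in the nuisance parameter. If $4\log(1/\delta)/((s-1)\log^2N)\to\kappa$, we prove that the constraint asymptotically multiplies the Bayes error by at most the number $\Lambda$ defined by
$$\int_{\sqrt\kappa}^{\Lambda}\sqrt{t^2-\kappa}\,dt=\frac12 .$$
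A two-channel Gaussian model with diagonal Fisher information attains this factor. Hence CFAR is asymptotically free in all these models if and only if $\log(1/\delta)=o(\log^2N)$. In the same Gaussian model, exactly CFAR detectors do no better than guessing, for every $N$.

## 1 Introduction

A detector has a constant false alarm rate (CFAR) if its null distribution does not depend on the unknown environment. Diskin, Beer, Okun and Wiesel [1] proposed to minimize the Bayes error under this constraint. They call the solution CLRT, and train a network, CFARnet, to approximate it. Their Theorem 2 states that CLRT is asymptotically equivalent to the generalized likelihood ratio test (GLRT) in regular models with a block diagonal Fisher information matrix (FIM).

The proof in [1] treats GLRT as feasible, although in general its false alarm rate is constant only in the limit. For finite samples, the authors point to a tradeoff between CFAR and accuracy, but do not quantify it. We ask how strictly the constraint can be enforced at sample size $N$ before the equivalence fails, and what is lost beyond that point.

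In statistics, tests with a constant false alarm rate are called similar. Linnik [2] studied their existence by complex analysis, and Andrews [3] showed that they can have poor power for moment inequalities. McCormack [4] gave smooth multinomial hypotheses for which similarity forces constant power. This is the closest precedent to our Theorem 1. Bei and Navjeevan [5] showed that similarity forces the gradient of the power to vanish at degenerate points. On the constructive side, iterated bootstrap methods reduce the variation of the false alarm rate by powers of $N$ [6], and Shimodaira [7] treated rough boundaries by Fourier analysis. The unconstrained Bayes error is classical [8, 9]. To our knowledge, its dependence on a CFAR tolerance has not been determined.

We prove three results in the setting of Section 2:

- **The exact constraint can be fatal.** In a regular Gaussian model with diagonal FIM, CLRT is no better than guessing for every $N$, while GLRT is asymptotically Bayes optimal.
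- **The worst-case tradeoff has a closed form.** We bound the asymptotic price of a tolerance $\delta$ in every regular model, without block diagonality, and show that the Gaussian model attains the bound. The transition occurs when $\log(1/\delta)$ is of order $\log^2N$, even for infinitely smooth models. This is our main result.
- **Weak signals are lost earlier.** For $\delta=N^{-\tau}$, outside a discrete set of exponents $\tau$, we find all limiting power functions in the Gaussian model. That of GLRT is attainable for $\tau<s-1$ and unattainable for $\tau>s-1$.

Section 2 sets up the problem and a running example. Section 3 states the results, and Section 4 discusses their limitations. The proofs are in the appendix.

## 2 Problem formulation

We observe i.i.d. samples $\boldsymbol x_1,\dots,\boldsymbol x_N$ with density $p(\cdot\,;\boldsymbol z)$. The parameter $\boldsymbol z=(A,\theta)$ lies in $\mathcal Z=[-a,a]\times\Theta$, where $a>0$ and $\Theta\subset\mathbb R^d$ is a compact box with nonempty interior. The hypotheses are
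$$y=0:\ A=0,\qquad\qquad y=1:\ A\ne0,$$
and $\theta$ is a nuisance parameter. The hypotheses have probabilities $p_0,p_1>0$. Under $y=0$, $\theta$ has density $\pi_0$ on $\Theta$. Under $y=1$, $\boldsymbol z$ has density $\pi_1$ on $\mathcal Z$. Both densities are continuous, positive and independent of $N$.

**Definition 1.** Let $s\ge2$. A model is *$s$-regular* if its densities are positive, are defined for $\boldsymbol z$ in a neighborhood of $\mathcal Z$, and satisfy:

- **(A1)** Different points of $\mathcal Z$ give different distributions $P_{\boldsymbol z}$.
- **(A2)** $p(\cdot\,;\boldsymbol z+\boldsymbol h)/p(\cdot\,;\boldsymbol z)=1+\boldsymbol h^T\boldsymbol\ell_{\boldsymbol z}+o(\|\boldsymbol h\|)$ in $L^2(P_{\boldsymbol z})$. The FIM $\mathcal I(\boldsymbol z)=\mathrm E_{\boldsymbol z}[\boldsymbol\ell_{\boldsymbol z}\boldsymbol\ell_{\boldsymbol z}^T]$ is continuous and nonsingular.
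- **(A3)** As maps into $L^1$, $\boldsymbol z\mapsto p(\cdot\,;\boldsymbol z)$ is $C^1$ and $\theta\mapsto p(\cdot\,;0,\theta)$ is $C^s$.

Here $C^s$ means that the derivatives of order $r=\lceil s\rceil-1$ are locally Hölder with exponent $s-r$. We write $v(\theta)=[\mathcal I^{-1}(0,\theta)]_{AA}$ for the single sample Cramér–Rao bound on $A$.

> **Running example:** Two channels receive an interference that lies on a known curve, a target orthogonal to that curve, and white noise:
> $$\boldsymbol x_i=\boldsymbol c(\theta)+A\boldsymbol u(\theta)+\boldsymbol n_i,\qquad \boldsymbol n_i\sim\mathcal N(\boldsymbol 0,\boldsymbol I_2),\qquad \theta\in[0,1],\quad |A|\le\tfrac12 .$$
> Here $\boldsymbol c(\theta)=(\theta,g(\theta))$, $\boldsymbol u=(-g',1)/\sqrt{1+g'^2}$, and
> $$g(\theta)=\sum_{j\ge1}a_j\cos(\omega_j\theta),\qquad \omega_j=2^{j^2},\qquad a_j=2^{-j}\omega_j^{-s}.$$
> The series converges in $C^s$ and in $C^2$, with $\sum a_j\omega_j\le\frac12$ and $|g''|\le1$. For $\boldsymbol\Delta=\boldsymbol c(\theta')-\boldsymbol c(\theta)$, Taylor's theorem gives $|\boldsymbol u(\theta)^T\boldsymbol\Delta|\le\|\boldsymbol\Delta\|^2/2$, so
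> $$\|\boldsymbol c(\theta)+A\boldsymbol u(\theta)-\boldsymbol c(\theta')\|^2\ge A^2+(1-|A|)\|\boldsymbol\Delta\|^2.\tag{1}$$
> Thus $\boldsymbol c(\theta)$ is the unique point of the curve nearest to the mean, which proves (A1). The partial derivatives of the mean are $\boldsymbol u$ and a nonzero multiple of $\boldsymbol c'$. The model is therefore $s$-regular, its FIM is diagonal, and $v=1$. For $s\ge5$ its log likelihood also has the four derivatives needed for the Laplace approximation [10] used in [1].

A detector $T$, possibly randomized, and a threshold $\gamma$ give the decision $\hat y=\mathbf 1_{T\ge\gamma}$. The probability of $\hat y=1$ is the false positive rate (FPR) when $A=0$, and the true positive rate (TPR) otherwise.

**Definition 2.** A detector is *$\delta$-CFAR* if $|\mathrm{FPR}(\theta)-\mathrm{FPR}(\theta')|\le\delta$ for all $\theta,\theta'\in\Theta$ and all thresholds.

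We study
$$R_N(\delta)=\inf\{\Pr(\hat y\ne y):\ T\text{ is }\delta\text{-CFAR},\ \gamma\in\mathbb R\}.$$
Thus $R_N(0)$ is the error of CLRT and $R_N(1)$ is the unconstrained Bayes error. A decision is itself a binary detector. The infimum can therefore be taken over decisions whose FPR varies by at most $\delta$.

## 3 The price of CFAR

### 3.1 Unconstrained detectors

Our baseline is the Bayes error formula of Rubin and Sethuraman [8], which we verify under our assumptions.

**Proposition 1.** *In every $s$-regular model,*
$$R_N(1)\sim\bar R_N:=2p_1\sqrt{\frac{\log N}{N}}\int_\Theta\pi_1(0,\theta)\sqrt{v(\theta)}\,d\theta .$$
*In the running example, GLRT with threshold $\log N$ also has error $(1+o(1))\bar R_N$.*

As in [1], the GLRT statistic is twice the log of the ratio of maximized likelihoods.

### 3.2 Exactly CFAR detectors

**Theorem 1.** *In the running example, for every $s\ge2$ and every $N$, a $0$-CFAR detector has $\mathrm{TPR}=\mathrm{FPR}$ at all parameter values and thresholds. Hence $R_N(0)=\min(p_0,p_1)$.*

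Theorem 2 of [1] therefore cannot be strengthened to say that the finite sample CLRT approaches GLRT. The CFAR constraint and the limit $N\to\infty$ do not commute.

### 3.3 The sharp tradeoff

For $\kappa\ge0$, let $\Lambda(\kappa)>\sqrt\kappa$ solve
$$\int_{\sqrt\kappa}^{\Lambda}\sqrt{t^2-\kappa}\,dt=\frac12 .$$
This function is continuous, strictly increasing and unbounded. For instance, $\Lambda(0)=1$, $\Lambda(1)\approx1.62$ and $\Lambda(10)\approx3.60$.

**Theorem 2.** *Let $s\ge2$, and let $\delta_N\in(0,1]$ satisfy*
$$\frac{4\log(1/\delta_N)}{(s-1)\log^2N}\to\kappa\in[0,\infty).$$

*(a) In every $s$-regular model, $\limsup R_N(\delta_N)/R_N(1)\le\Lambda(\kappa)$.*

*(b) In the running example, $R_N(\delta_N)/R_N(1)\to\Lambda(\kappa)$.*

The factor depends neither on the priors nor on the number of nuisance parameters. Call a sequence of tolerances *free* in a model if $R_N(\delta_N)/R_N(1)\to1$.

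**Corollary 1.** *A sequence $\delta_N\in(0,1]$ is free in all $s$-regular models if and only if $\log(1/\delta_N)=o(\log^2N)$. In models that are $s$-regular for every $s$, it is free whenever $\log(1/\delta_N)=O(\log^2N)$. If $\log(1/\delta_N)/\log^2N\to\infty$, there is such an infinitely smooth model, depending on the sequence, in which $R_N(\delta_N)/R_N(1)\to\infty$.*

In particular, two derivatives suffice to make the FPR constant beyond every polynomial order, with no first order increase in the Bayes error.

> **Running example:** Take $s=5$. At tolerance $N^{-100}$, the best detector asymptotically matches the error of GLRT. At tolerance $N^{-\log N}$, it makes about 62% more errors. At tolerance zero, it can only guess.

### 3.4 Weak signals

The analysis in [1] assumes amplitudes of order $N^{-1/2}$. These are more sensitive to the constraint than the amplitudes of order $\sqrt{\log N/N}$ that govern the Bayes error.

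Let $Z\sim\mathcal N(0,1)$. A *scalar test* is a measurable function $\psi:\mathbb R\to[0,1]$, and its power is $\Psi(\mu)=\mathrm E\psi(\mu+Z)$. We call the test *$k$-flat* if $\Psi^{(j)}(0)=0$ for $1\le j\le k$.

**Theorem 3.** *Let $s\ge2$ and $\tau>0$. Suppose that $2\tau/(s-1)$ is not an integer, and let $k$ be its integer part. Consider the amplitudes $A=\mu\sqrt{v(\theta)/N}$.*

*(a) For every $s$-regular model and every $k$-flat scalar test, there are decisions that are $N^{-\tau}$-CFAR and whose detection probability tends to $\Psi(\mu)$ for all $\mu$ and $\theta$.*

*(b) In the running example, fix $\theta\in(0,1)$ and any sequence of $N^{-\tau}$-CFAR decisions. Every subsequence has a further subsequence along which the detection probability tends, for all $\mu$, to the power of a $k$-flat scalar test.*

GLRT corresponds to $\psi(t)=\mathbf 1_{|t|>L}$ with $L>0$. This test is $1$-flat but not $2$-flat. Its limiting power is thus attainable in every $s$-regular model if $\tau<s-1$, and is unattainable in the running example if $\tau>s-1$.

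### 3.5 Outline of the proofs

Both bounds reduce the problem to one observation $Y\sim\mathcal N(\mu,1)$, whose null mean ranges over an interval of length $\eta=N^{-(s-1)/2+o(1)}$. In the running example this is caused by aliasing. The curve oscillates faster than any detector can resolve, so a detection probability that is constant on the curve is nearly constant on a band around it. In a general model, we cancel the Taylor expansion in $\theta$, and a remainder of order $\eta$ is left.

A power that varies by at most $\delta$ on this interval is nearly flat to order $\log\delta/\log\eta$. The cost of flatness is a moment problem for Hermite polynomials, whose solution gives $\Lambda$.

We use the classical Christoffel function and Gauss quadrature approach to moment problems [11], which was applied to limited independence in [12]. The general reduction borrows higher order orthogonality [13], the Poisson product estimator [14], and the clipping of signed kernels [15].

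## 4 Discussion and future work

For the Bayes error, the conclusion of [1] extends to all tolerances $\exp(-o(\log^2N))$ and to FIMs that are not block diagonal. Over the class of $s$-regular models it extends no further. Exact CFAR can be a useless design target even when an extremely accurate approximation to it is free.

The results are asymptotic and concern the worst case. Models with an invariance, such as an unknown noise scale, can have excellent exactly CFAR detectors. Our constructions are tuned to one operating point and use randomization. In the running example with $N\ge2$, randomization can be removed: condition the decision on the sample mean and use $\boldsymbol x_1-\boldsymbol x_2$ as the coin. We have not determined the transition for real analytic models or treated vector amplitudes.

## Appendix

### A.1 Notation and tools

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $H_j$ be the monic Hermite polynomials for $\varphi$. The letters $c,C$ denote positive constants independent of $N$.

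The power of a scalar test is entire, and $\Psi^{(j)}(\mu)=\mathrm E[\psi(\mu+Z)H_j(Z)]$. Hence $|\Psi^{(j)}|\le\sqrt{j!}$ on $\mathbb R$, and the Taylor polynomial of degree $k$ at zero has error at most $|\mu|^{k+1}$. This has two consequences.

- **(B1)** A $k$-flat test satisfies $|\Psi(\mu)-\Psi(0)|\le|\mu|^{k+1}$.
- **(B2)** If $|\Psi-\Psi(0)|\le\zeta$ on $[0,\eta]$ or on $[-\eta,0]$, then
$$|\Psi^{(j)}(0)|\le(\zeta+\eta^{k+1})(2k^2/\eta)^j\qquad(1\le j\le k).$$

For (B2), apply Markov's inequality $j$ times to the Taylor polynomial of $\Psi-\Psi(0)$. It states that $\max|P'|\le(2k^2/\eta)\max|P|$ on an interval of length $\eta$ when $\deg P\le k$.

Define
$$S_m(L)=\int_0^{|L|}\sqrt{(t^2-4m)_+}\,dt .$$
The following lemmas are proved in A.6–A.8. In the first two, $m\ge1$ is an integer and $L>0$.

**Lemma 1.** *If a scalar test satisfies $|\Psi^{(j)}(0)|\le2^{-m}\zeta$ for $1\le j\le2m$, then*
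$$\int_{-L}^L\psi(t)\,dt\le7(1+L^2)(m+1)e^{S_m(L)}(\Psi(0)+\zeta).$$

**Lemma 2.** *Let $S_m(L)\ge1$ and $0<\varepsilon<1$. Put $\sigma=\sqrt{1-\varepsilon^2}$ and $\zeta=420m^3L^3e^{-S_m(L)}/\varepsilon$. There is a $2m$-flat test with*
$$\Psi(0)\le\zeta,\qquad 1-\Psi(\mu)\le\Pr(|\sigma\mu+Z|\le L)+\zeta\quad\text{for all }\mu .$$

In the running example with $\theta$ fixed, the statistic $\sqrt N\boldsymbol u(\theta)^T(\bar{\boldsymbol x}-\boldsymbol c(\theta))\sim\mathcal N(\sqrt NA,1)$ is sufficient for $A$. The detection probability of any decision at $(\mu/\sqrt N,\theta)$ is therefore the power $\Psi_\theta(\mu)$ of a scalar test $\psi_\theta$.

**Lemma 3.** *Consider the running example with any coefficients $0<a_j\le2^{-j}\omega_j^{-2}$, and a $\delta$-CFAR decision. Let $J\ge2$ and $q\ge1$ be integers with $\omega_{J-1}\ge\sqrt N$ and $4\pi q\le\omega_J$. Put $\eta=\sqrt Na_J/2$. For every $\theta\in[a_J,1-a_J]$,*
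$$|\Psi_\theta-\Psi_\theta(0)|\le2^q\delta+4(4\pi q\,4^{-J})^q$$
*on $[0,\eta]$ or on $[-\eta,0]$.*

**Lemma 4.** *Fix an $s$-regular model and $0<\varepsilon<1/8$. Put $c_\varepsilon=(1-\varepsilon)\sqrt{1-2\varepsilon}$ and $\eta=N^{-(s-1)/2+2s\varepsilon}$. There are randomized statistics $Y\in\mathbb R\cup\{\infty\}$ and numbers $e_N\to0$ with the following property. For large $N$ and all $\boldsymbol z\in\mathcal Z$, the law of $Y$ is within $\exp(-N^\varepsilon)$ in total variation of a mixture of a point mass at $\infty$ and laws $\mathcal N(\mu,1)$ satisfying*
$$\Big|\mu-c_\varepsilon A\sqrt{N/v(\theta)}\Big|\le e_N\sqrt N|A|+\eta .$$
*The point mass is absent when $|A|\le N^{-1/2+\varepsilon}$.*

### A.2 Proof of Proposition 1

The upper bound on $R_N(1)$ is the case $\delta_N=1$ of (2), which is proved independently in A.4.

For the lower bound, it suffices to consider decisions with error at most $\bar R_N$. Their FPR is at most $N^{-1/2}\log N$ outside a set of $\theta$ whose measure tends to zero.

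Fix $0<\varepsilon<1$. The minimum of $\boldsymbol e^T\mathcal I(0,\theta)\boldsymbol e$ over vectors with first coordinate one is $1/v(\theta)$. Approximate the minimizer by a polynomial $\boldsymbol e(\theta)$ with first coordinate one, so that $\boldsymbol e^T\mathcal I\boldsymbol e\le(1+\varepsilon)/v$ on $\Theta$. For interior $\theta$, consider
$$\boldsymbol z=(0,\theta)+A\boldsymbol e(\theta),\qquad A=t\sqrt{\log N/N},\qquad t^2\le v(\theta)/(1+\varepsilon)^3 .$$

Let $1+U$ be the single sample likelihood ratio of $\boldsymbol z$ to $(0,\theta)$. The function $((1+x)^{1+\varepsilon}-1-(1+\varepsilon)x)/x^2$ is bounded on $[-1,\infty)$ and tends to $\varepsilon(1+\varepsilon)/2$ at zero. By (A2),
$$\mathrm E_{0,\theta}(1+U)^{1+\varepsilon}=1+\tfrac12\varepsilon(1+\varepsilon)A^2(\boldsymbol e^T\mathcal I\boldsymbol e+o(1)).$$
Whenever $\mathrm{FPR}(\theta)\le N^{-1/2}\log N$, Hölder's inequality gives
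$$\mathrm{TPR}(\boldsymbol z)\le N^{-\frac{\varepsilon}{2(1+\varepsilon)}+\frac{\varepsilon}{2(1+\varepsilon)^2}+o(1)}\to0 .$$
For large $N$ the map $(t,\theta)\mapsto\boldsymbol z$ is injective, with Jacobian $(1+o(1))\sqrt{\log N/N}$. By bounded convergence, the error is at least $((1+\varepsilon)^{-3/2}-o(1))\bar R_N$. Let $\varepsilon\to0$.

In the running example, $T_{\rm GLRT}/N$ is the squared distance from $\bar{\boldsymbol x}$ to the null means minus its squared distance to the alternative means. Let $\boldsymbol n=\sqrt N(\bar{\boldsymbol x}-\mathrm E\bar{\boldsymbol x})$. Under the null, $T_{\rm GLRT}\le\|\boldsymbol n\|^2$, so the FPR at threshold $\log N$ is at most $N^{-1/2}$.

For misses, we may assume $\|\boldsymbol n\|\le\log N$. By (1), $T_{\rm GLRT}\ge3\log^2N$ if $\sqrt N|A|\ge3\log N$. Among the remaining parameters, those with $\theta$ within $N^{-1/3}$ of an endpoint have prior mass $o(\bar R_N)$. For the others, $T_{\rm GLRT}/N$ is the squared signed distance to the curve. The gradient of this distance is the normal at the nearest point, so uniformly
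$$T_{\rm GLRT}=(\sqrt NA+\boldsymbol u(\theta)^T\boldsymbol n+o(1))^2 .$$
Integrating the miss probability against $p_1\pi_1$ gives $(1+o(1))\bar R_N$. ∎

### A.3 Proof of Theorem 1

Fix $N$ and $\theta\in(0,1)$. Apply Lemma 3 with $\delta=0$ and $q=J^2$, and let $J\to\infty$. Its bound is eventually below $2^{-J^3}$, while $\eta\to0$ and $\log(1/\eta)=O(J^2)$. By (B2) with $k=j$, we get $\Psi_\theta^{(j)}(0)=0$ for every $j\ge1$. Hence $\Psi_\theta$ is constant. Continuity covers the endpoints of $\Theta$. If the common detection probability is $\alpha$, the error is $p_0\alpha+p_1(1-\alpha)$, whose minimum is $\min(p_0,p_1)$. ∎

### A.4 Proof of Theorem 2 and Corollary 1

**Upper bound.** Take $\varepsilon,\eta,Y$ from Lemma 4. Define $m$ and $L>0$ by
$$m=\left\lceil\frac{\log(4N/\delta_N)}{2\log(1/\eta)}\right\rceil,\qquad S_m(L)=(\tfrac12+\varepsilon)\log N .$$
Then $4m/\log N\to\kappa(s-1)/(s-1-4s\varepsilon)$. Rescaling the integral shows that $L/\sqrt{\log N}$ has a limit $\Lambda_\varepsilon$, and that $\Lambda_\varepsilon\to\Lambda(\kappa)$ as $\varepsilon\to0$.

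Take $\psi$ from Lemma 2, so that $\zeta=o(N^{-1/2})$. Declare a target with probability $\psi(Y)$, where $\psi(\infty)=1$. By (B1), for large $N$ every FPR is within
$$\eta^{2m+1}+\exp(-N^\varepsilon)\le\delta_N/(2N)$$
of $\Psi(0)$. The decision is thus $\delta_N$-CFAR, and its FPR is $o(N^{-1/2})$. Its miss probability is uniformly at most
$$\Phi\Big(L+1-(1-\varepsilon)\sigma c_\varepsilon|A|\sqrt{N/v(\theta)}\Big)+o(N^{-1/2}).$$
Substitute $A=t\sqrt{v(\theta)\log N/N}$ and integrate against $p_1\pi_1$. By dominated convergence, the error is at most $(1+o(1))\bar R_N\Lambda_\varepsilon/((1-\varepsilon)\sigma c_\varepsilon)$. Letting $\varepsilon\to0$ gives
$$\limsup R_N(\delta_N)/\bar R_N\le\Lambda(\kappa).\tag{2}$$
Together with Proposition 1, this proves (a), and also (b) when $\kappa=0$.

**Lower bound.** Consider any $\delta_N$-CFAR decisions in the running example. Write $D=\log(1/\delta_N)$, and first assume only that $D\to\infty$ and $D\le\log^3N$.

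Let $J=J(N)\ge2$ be the least index with $\omega_{J-1}\ge\sqrt N$. Then $J\asymp\sqrt{\log N}$ and $\omega_J=N^{1/2+o(1)}$. With $q=\lceil D/J\rceil$, we have $4\pi q\,4^{-J}\le e^{-J}$ for large $N$. For each $\theta\in(0,1)$, Lemma 3 eventually gives the hypothesis of (B2) with
$$\zeta=(2^q+4)\delta_N=\delta_N^{1-o(1)},\qquad \eta=\sqrt Na_J/2=N^{-(s-1)/2+o(1)}.\tag{3}$$
Also $\eta\le N^{-1/2}$.

Now let $\kappa>0$ and put $k=\lfloor\log\zeta/\log\eta\rfloor$. Then $\zeta\le\eta^k$, $k=O(\log^2N)$, and
$$\liminf k/\log N\ge\kappa/2.\tag{4}$$
Fix $0<\kappa'<\kappa$ and set $m=\lfloor\kappa'\log N/4\rfloor$. For $1\le j\le2m$ and large $N$, (B2) yields
$$|\Psi_\theta^{(j)}(0)|\le2\eta^{k-2m}(2k^2)^{2m}\le e^{-c\log^2N}\le2^{-m}/N .$$

If some FPR exceeds $N^{-1/2}\log N$, the error is at least $p_0(N^{-1/2}\log N-\delta_N)$, which is of larger order than $\bar R_N$. We may therefore assume $\Psi_\theta(0)\le N^{-1/2}\log N$.

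Fix $0<\Lambda'<\Lambda(\kappa')$ and set $L=\Lambda'\sqrt{\log N}$. Then $S_m(L)\le(\frac12-c)\log N$ for large $N$, and Lemma 1 gives $\int_{-L}^L\psi_\theta\to0$. For $|t|<\Lambda'$,
$$\Psi_\theta(t\sqrt{\log N})\le\int_{-L}^L\psi_\theta+\Pr\big(|t\sqrt{\log N}+Z|>L\big)\to0 .$$
By Fatou's lemma, the error is at least $(\Lambda'-o(1))\bar R_N$. Let $\Lambda'\uparrow\Lambda(\kappa')$ and then $\kappa'\uparrow\kappa$. This proves (b). ∎

**The corollary.** The first two claims follow from Theorem 2, the monotonicity of $R_N$ in $\delta$, and the fact that $\Lambda(\kappa)\downarrow1$ as $\kappa\downarrow0$.

For the last claim, we may increase $\delta_N$ so that $D\le\log^3N$, while keeping $b_N=D/\log^2N\to\infty$. Use the coefficients $a_j=2^{-j}\omega_j^{-s_j}$, where
$$s_j=2+\inf\{\sqrt{b_N}:\ N\ge2,\ J(N)\ge j\}.$$
Since $s_j\to\infty$, the function $g$ is infinitely differentiable. In the lower bound, only the size of $\eta$ changes. For large $N$ it now satisfies
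$$\tfrac12\log N\le\log(1/\eta)\le(2+\sqrt{b_N})\log N .$$
Thus (4) holds for every $\kappa$, and the rest of the argument gives a ratio tending to infinity. ∎

### A.5 Proof of Theorem 3

For (a), declare a target with probability $\psi(Y)$, with $Y$ from Lemma 4 and $\psi(\infty)=1$. By (B1), the FPR varies by at most $2\eta^{k+1}+2\exp(-N^\varepsilon)$. Since $(k+1)(s-1)/2>\tau$, this is below $N^{-\tau}$ for small $\varepsilon$ and large $N$. The detection probability tends to $\Psi(c_\varepsilon\mu)$, uniformly over $\theta$ and bounded $\mu$. Let $\varepsilon$ decrease to zero slowly enough with $N$, and use constant decisions for the initial values of $N$.

For (b), (3) holds with $\zeta=N^{-\tau+o(1)}$. Since $k(s-1)/2<\tau$, (B2) gives $\Psi_\theta^{(j)}(0)\to0$ for $1\le j\le k$. Scalar tests form a weak-* sequentially compact subset of $L^\infty(\mathbb R)$. Along a convergent subsequence, the integrals against $\varphi(\cdot-\mu)$ and $H_j\varphi$ converge. The limit is the required $k$-flat test. ∎

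### A.6 Proof of Lemmas 1 and 2

Let $h_j=H_j/\sqrt{j!}$ and $K_m=\sum_{j=0}^mh_j^2$. We first establish two estimates:
$$K_m(t)\varphi(t)\ge\frac{e^{-S_m(t)}}{7(1+t^2)}\quad\text{for all }t,\tag{5}$$
$$\beta:=\mathrm E\big[|Z|K_m(Z)\mathbf 1_{|Z|>L}\big]\le L^3e^{-S_m(L)}\quad\text{if }S_m(L)\ge1.\tag{6}$$

**Proof of (5).** For $|t|\le2$, use $K_m\ge1$. By symmetry, it remains to treat $t>2$. Put $X=\min(m,t^2/4)$ and $\rho(x)=(t+\sqrt{t^2-4x})/2$. The function $\rho$ decreases and satisfies $\rho(x)+x/\rho(x)=t$. The recurrence $H_{i+1}=tH_i-iH_{i-1}$ then gives, by induction,
$$H_i(t)/H_{i-1}(t)\ge\rho(i)\qquad(1\le i\le X).$$

The function $G(x)=\log(\rho(x)^2/x)=2\operatorname{arccosh}(t/(2\sqrt x))$ is nonnegative and decreasing. Moreover, $\int_0^XG=t^2/2-S_X(t)$, because both sides vanish at $X=0$ and have the same derivative in $X$. Since $S_X(t)=S_m(t)$ and $\int_0^1G\le\log(et^2)$,
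$$\log h_{\lfloor X\rfloor}(t)^2\ge\sum_{1\le i\le X}G(i)\ge\int_1^XG\ge t^2/2-S_m(t)-\log(et^2).$$
Now (5) follows from $e\sqrt{2\pi}<7$.

**Proof of (6).** Mehler's formula states that, for $u>0$,
$$\sum_{j\ge0}e^{-2uj}h_j(t)^2\varphi(t)=\frac{\exp(-\frac12t^2\tanh u)}{\sqrt{2\pi(1-e^{-4u})}} .$$
The left side is at least $e^{-2um}K_m(t)\varphi(t)$. Choose $u$ with $\cosh u=L/(2\sqrt m)$. Direct integration gives $S_m(L)=\frac12L^2\tanh u-2mu$, so $\tanh u\ge2/L^2$. Using $1-e^{-4u}\ge\tanh u$ and integrating against $|t|$ over $|t|>L$, we get $\beta\le(\tanh u)^{-3/2}e^{-S_m(L)}$. This proves (6).

**Proof of Lemma 1.** The Hermite product formula gives $h_i^2=\sum_{l=0}^i\binom il H_{2l}/l!$. Hence $\mathrm E[\psi(Z)h_i(Z)^2]\le\Psi(0)+\zeta$ for $i\le m$. Sum over $i$ and apply (5) on $[-L,L]$. ∎

**Proof of Lemma 2.** Put $\alpha=6m\beta$, and define a functional on polynomials by
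$$\nu(Q)=\alpha\,\mathrm EQ(Z)-\mathrm E[Q(Z)\mathbf 1_{|Z|>L}].$$
Let $\deg Q\le m$ and $\mathrm EQ(Z)^2=1$. Cauchy–Schwarz gives $Q^2\le K_m$. The Hermite recurrence gives $|\mathrm E[ZQ(Z)^2]|\le\sqrt m+\sqrt{m-1}$, the largest row sum of its tridiagonal matrix. Since $L>1$,
$$\alpha-\beta\le\nu(Q^2)\le\alpha,\qquad|\nu(tQ^2)|\le(\sqrt m+\sqrt{m-1})\alpha+\beta\le2\sqrt m(\alpha-\beta).\tag{7}$$

In particular, $\nu$ is positive on squares of nonzero polynomials of degree at most $m$. By the Gauss quadrature theorem [11], there are distinct real nodes $t_0,\dots,t_m$ and positive weights $w_i$ such that $\nu(Q)=\sum w_iQ(t_i)$ whenever $\deg Q\le2m+1$.

Applying (7) to the normalized Lagrange basis polynomials shows that $|t_i|\le2\sqrt m$. Applying it to the normalized polynomial $\sum_{j\le m}h_j(t_i)h_j$, and then using (5), gives
$$w_i\le\alpha/K_m(t_i)\le35m\alpha\varphi(t_i).$$
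Define
$$\tilde\psi(t)=\Pr(|\sigma t+\varepsilon Z|>L)+\sum_i\frac{w_i}{\varepsilon\varphi(t_i)}\,\varphi\Big(\frac{t_i-\sigma t}{\varepsilon}\Big).$$
By (6), $0\le\tilde\psi\le1+70m^2\alpha/\varepsilon\le1+\zeta$. Gaussian convolution gives
$$\mathrm E\tilde\psi(\mu+Z)=\Pr(|\sigma\mu+Z|>L)+\sum_iw_i\frac{\varphi(t_i-\sigma\mu)}{\varphi(t_i)} .$$
For $j\le2m$, the $j$th derivative of this function at zero is
$$\sigma^j\big(\mathrm E[H_j(Z)\mathbf 1_{|Z|>L}]+\nu(H_j)\big)=\sigma^j\alpha\,\mathrm EH_j(Z).$$
This equals $\alpha\le\zeta$ for $j=0$ and vanishes otherwise. The test $\psi=\tilde\psi/(1+\zeta)$ has the required properties. ∎

### A.7 Proof of Lemma 3

Let $F(\boldsymbol w)$ be the detection probability when the samples have mean $\boldsymbol w\in\mathbb R^2$. By sufficiency, $F$ is the convolution of a $[0,1]$-valued function with $\mathcal N(\boldsymbol 0,\boldsymbol I_2/N)$. It is therefore entire, with
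$$|F(\boldsymbol w+\mathrm i\boldsymbol w')|\le\exp(N\|\boldsymbol w'\|^2/2).$$

Split $g=g_0+g_1$, where $g_0$ contains the terms with $j<J$. The function $g_1$ has period $\Delta=2\pi/\omega_J$. Its range is an interval $I$ of length at least $2a_J$, because $g_1(0)-g_1(\Delta/2)=2a_J$.

Fix $h\in I$ and put
$$f(t)=F(t,g_0(t)+h)-\Psi_\theta(0).$$
On the strip $|\operatorname{Im}t|\le1/\omega_{J-1}\le N^{-1/2}$,
$$|\operatorname{Im}g_0(t)|\le\sum_{j<J}a_j\sinh(\omega_j|\operatorname{Im}t|)\le|\operatorname{Im}t| .$$
Thus $|f|\le e+1<4$ there. Cauchy's estimate gives $|f^{(q)}|\le4\,q!\,\omega_{J-1}^q$ on $\mathbb R$.

We have $g_1=h$ on an arithmetic progression of spacing $\Delta$. At its points in $[0,1]$, $f$ is a difference of two FPRs, so $|f|\le\delta$.

Let $t\in[0,1]$. Since $q\Delta\le1/2$, there are $q$ such points on one side of $t$, at distances $(i+\xi)\Delta$ with $0\le i<q$ and a fixed $\xi\in[0,1)$. Interpolate $f$ at these points. The $i$th Lagrange coefficient at $t$ has modulus
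$$\prod_{l\ne i}\frac{l+\xi}{|l-i|}\le\binom q{i+1}.$$
The interpolation remainder is at most $4\omega_{J-1}^q(q\Delta)^q$. Since $\Delta\omega_{J-1}=4\pi\,4^{-J}$,
$$|F(t,g_0(t)+h)-\Psi_\theta(0)|\le2^q\delta+4(4\pi q\,4^{-J})^q\qquad(t\in[0,1],\ h\in I).\tag{8}$$

Finally, write $\boldsymbol c(\theta)+A\boldsymbol u(\theta)=(t,g_0(t)+h)$. At $A=0$ we have $t=\theta$ and $h=g_1(\theta)\in I$. Moreover,
$$|dt/dA|\le1,\qquad dh/dA=\frac{1+g'(\theta)g_0'(t)}{\sqrt{1+g'(\theta)^2}}\in(0,2).$$
The interval $I$ extends at least $a_J$ on one side of $g_1(\theta)$. Hence (8) applies for all $A\in[0,a_J/2]$ or for all $A\in[-a_J/2,0]$. ∎

### A.8 Proof of Lemma 4

We need an auxiliary step that converts bounded observations into a Gaussian one.

**Lemma 5.** *Let $W_i$ be i.i.d. with $|W_i|\le B$ and $\mathrm EW_i^2\le1-2\epsilon$, where $\epsilon>0$. Let $M\sim\mathrm{Poisson}(n)$ be independent of them. There is a randomized function of $W_1,\dots,W_M$, depending only on $n$, whose law is within $C\exp(-n^{1/8}/2)$ of $\mathcal N(\sqrt n\,\mathrm EW_1,1)$ in total variation. The constant depends only on $B$ and $\epsilon$.*

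*Proof.* We may assume that $n$ is large. Put $X_i=W_i/\sqrt n$, $\mu=\sqrt n\,\mathrm EW_1$ and $R=n^{1/8}$. Define
$$f=\prod_{i\le M}\Big(1-X_i\frac d{dt}\Big)\varphi,\qquad G(w)=\int e^{wt}f(t)\,dt=e^{w^2/2}\prod_{i\le M}(1+wX_i).$$
Then $\int f=1$. For $w=\lambda+\mathrm i\xi$, the Poisson generating function gives
$$\mathrm EG(w)=e^{w^2/2+w\mu},\qquad\mathrm E|G(w)|^2=\exp\big(\lambda^2-\xi^2+2\lambda\mu+(\lambda^2+\xi^2)\mathrm EW_1^2\big).$$
The second expression has Gaussian decay in $\xi$. Fourier inversion, and Plancherel's identity with $\lambda=\pm1$, therefore yield
$$\mathrm Ef(t)=\varphi(t-\mu),\qquad\mathrm E\int e^{2|t-\mu|}f(t)^2dt\le C.\tag{9}$$

Draw the output from the density $f_+/\int f_+$. Its $L^1$ distance from $f$ is $2\int f_-$, so it suffices to bound $\mathrm E\int f_-$.

Let $S=\sum X_i$ and $V=\sum X_i^2$. The generating function also gives $\mathrm Ee^{\pm(S-\mu)}\le C$ and $\mathrm Ee^{\sqrt n(V-\mathrm EW_1^2)}\le C$. The event
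$$\mathcal E=\{|S-\mu|\le R,\ V\le1-\epsilon\}$$
thus fails with probability at most $Ce^{-R}$.

We claim that on $\mathcal E$, $f(t)>0$ whenever $|t-\mu|\le R$. Use the inversion formula $f(t)=\frac1{2\pi}\int e^{-wt}G(w)\,d\xi$ with $\lambda=(t-S)/(1-V)$, so that $|\lambda|\le2R/\epsilon$. For $|\xi|\le R$, expanding the logarithms gives
$$e^{-wt}G(w)=\exp\big(-\tfrac12(1-V)(\lambda^2+\xi^2)+O(R^3/\sqrt n)\big).$$
For all $\xi$, since $\max_i|\lambda X_i|\to0$,
$$\frac{|G(w)|}{G(\lambda)}\le\exp\Big(-\frac{\xi^2}2+\frac{\xi^2}2\sum_i\frac{X_i^2}{(1+\lambda X_i)^2}\Big)\le e^{-\epsilon\xi^2/4}.$$
Hence, uniformly,
$$f(t)=e^{-(1-V)\lambda^2/2}\big((2\pi(1-V))^{-1/2}+o(1)\big)>0 .$$
By (9) and Cauchy–Schwarz,
$$\mathrm E\int f_-\le\mathrm E\int_{|t-\mu|>R}|f|+\mathrm E\Big[\mathbf 1_{\mathcal E^c}\int|f|\Big]\le Ce^{-R/2}.\qquad∎$$

We now prove Lemma 4. Put $\rho=N^{-1/2+\varepsilon}$. Constants may depend on $\varepsilon$ and on the model. By (A2) and (A3), the mean of a bounded function $\boldsymbol\chi$ is $C^1$ in $\boldsymbol z$, with derivative $\mathrm E_{\boldsymbol z}[\boldsymbol\chi\boldsymbol\ell_{\boldsymbol z}^T]$.

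**Step 1: a pilot estimate.** At each point of $\mathcal Z$, the mean of a suitably truncated score has a nonsingular derivative, so it is bi-Lipschitz nearby. By (A1), each pair of distinct points has a neighborhood on which the probability of one event separates the two coordinates. By compactness, finitely many such functions form a bounded vector $\boldsymbol f$ with
$$\|\mathrm E_{\boldsymbol z}\boldsymbol f-\mathrm E_{\boldsymbol z'}\boldsymbol f\|\ge c\|\boldsymbol z-\boldsymbol z'\|\qquad(\boldsymbol z,\boldsymbol z'\in\mathcal Z).$$

Average $\boldsymbol f$ over the first $\lceil\varepsilon N\rceil$ samples. On a grid of mesh $1/N$ in $\mathcal Z$, choose the point $\hat{\boldsymbol z}=(\hat A,\hat\theta)$ whose mean is nearest to this average. By Hoeffding's inequality, $\|\hat{\boldsymbol z}-\boldsymbol z\|\le\rho$ except with probability $C\exp(-cN^{2\varepsilon})$. We condition on a pilot with this accuracy.

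If $|\hat A|>2\rho$, output $Y=\infty$. This cannot happen when $|A|\le\rho$. Otherwise, $\boldsymbol z$ lies within $3\rho$ of $\boldsymbol z_0=(0,\hat\theta)$.

**Step 2: cancelling the nuisance parameter.** Truncate $\mathcal I^{-1}\boldsymbol\ell$ at $\boldsymbol z_0$, center it, and multiply it by a matrix close to the identity. This gives a bounded function $\boldsymbol\chi=(\chi_0,\boldsymbol\chi_1)$ with values in $\mathbb R\times\mathbb R^d$ and
$$\mathrm E_{\boldsymbol z_0}\boldsymbol\chi=\boldsymbol 0,\qquad\mathrm E_{\boldsymbol z_0}[\boldsymbol\chi\boldsymbol\ell_{\boldsymbol z_0}^T]=\boldsymbol I,\qquad\mathrm E_{\boldsymbol z_0}\chi_0^2<(1+\varepsilon)v(\hat\theta).$$
The same truncation works at nearby points after recentering and rescaling. By compactness, the bound on $\boldsymbol\chi$ can be taken uniform in $\hat\theta$. All the estimates below are then uniform as well.

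Write $\mathrm E_{\boldsymbol z}\boldsymbol\chi=(m_0(\boldsymbol z),\boldsymbol m_1(\boldsymbol z))$. This map has derivative $\boldsymbol I$ at $\boldsymbol z_0$. By (A3) and the inverse function theorem, $m_0(0,\theta)$ is locally a $C^s$ function of $\boldsymbol m_1(0,\theta)$. That function and its gradient vanish at the origin. Its Taylor polynomial $P$ of degree $r=\lceil s\rceil-1$ therefore has bounded coefficients and no terms of degree below two.

Put $\Gamma=m_0-P(\boldsymbol m_1)$. Within $3\rho$ of $\boldsymbol z_0$, we have $\Gamma(0,\theta)=O(\rho^s)$ and $\partial_A\Gamma=1+o(1)$. Hence
$$\Gamma(A,\theta)=(1+o(1))A+O(\rho^s).\tag{10}$$

**Step 3: unbiased estimates of $\Gamma$.** Divide the remaining samples into blocks of a fixed size $b$, each made of $r$ equal sub-blocks. Within a block, let $\bar\chi_0$ be the average of $\chi_0$. Form $\hat P$ by replacing the factors of each monomial of $P$ with averages of the corresponding coordinates of $\boldsymbol\chi_1$ over distinct sub-blocks. Set
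$$W=(1-\varepsilon)\sqrt{b/v(\hat\theta)}\,(\bar\chi_0-\hat P).$$
These variables are bounded and i.i.d. Independence of the sub-blocks gives $\mathrm E_{\boldsymbol z}[\bar\chi_0-\hat P]=\Gamma(\boldsymbol z)$.

Under $\boldsymbol z_0$, each monomial has at least two independent centered factors, so $\|\hat P\|_2=O(1/b)$. Since $(1-\varepsilon)^2(1+\varepsilon)<1-\varepsilon$, a large fixed $b$ gives $\mathrm E_{\boldsymbol z_0}W^2\le1-\varepsilon$. By continuity, $\mathrm E_{\boldsymbol z}W^2\le1-\varepsilon/2$ for large $N$.

**Step 4: the output.** Apply Lemma 5 with $n=(1-2\varepsilon)N/b$ to obtain $Y$. The Poisson count exceeds the number of blocks with probability at most $e^{-cN}$, and in that case we output zero. By (10), the Gaussian mean is
$$\mu=c_\varepsilon\sqrt{N/v(\hat\theta)}\,\Gamma(\boldsymbol z)=(1+o(1))c_\varepsilon A\sqrt{N/v(\theta)}+O(\sqrt N\rho^s).$$
The last term is eventually at most $\eta$ in modulus. The total variation errors add up to at most
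$$C\big(e^{-cN^{2\varepsilon}}+e^{-cN^{1/8}}+e^{-cN}\big)\le\exp(-N^\varepsilon)$$
for large $N$. Averaging over the pilot completes the proof. ∎
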